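\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Randomized Descending Auction with Personalized Prices\\ Clears Matching Markets in Nearly Linearly Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a descending auction that finds the exact maximum market-clearing price vector (MCP) of a unit-demand market with $m$ goods and $m$ truthful quasi-linear buyers in $O(m\log^6 m)$ expected rounds, for arbitrary non-negative real valuations. The auction is randomized, runs a personalized price clock for each buyer--good pair, and takes at most one bid per round. It improves on the $O(m^2)$ rounds of the descending auction of Su, Abernethy, Schoenebeck and Subramanian, which is deterministic and uses anonymous prices. The auctioneer's computation remains strongly polynomial, though of higher degree. The clocks are steered by the central path of a randomly perturbed barrier function, and we show that few pairs ever matter along this path. We also prove that, in this format, every auction that never errs needs $m$ rounds on some input, and every deterministic one needs $m(m+1)/2$.
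\end{abstract}

\section{Introduction}\label{sec:intro}

An advertising platform sells many different placements at once, and advertisers disagree about which are best. When each advertiser wants one placement, the platform runs a unit-demand matching market. Any \emph{market-clearing price vector} (MCP) supports an efficient allocation, and the maximum MCP is the one that pays the seller most.

If all valuations are on the table, computing this vector is a classical problem. The reason to run an auction with moving prices is that the valuations are not on the table. A market with $m$ buyers and $m$ goods has $m^2$ of them, and the outcome involves only $m$ trades. With a single good, the Dutch auction is as economical as possible: the price falls, one buyer speaks, and the others disclose only that they were not yet interested.

Su, Abernethy, Schoenebeck and Subramanian \cite{su} extended the Dutch auction to matching markets. In each round they lower the prices of a ``maximally skewed'' set of goods until a further buyer becomes interested. They prove that this reaches the maximum MCP within $m^2$ rounds and $O(m^4)$ time, independently of the valuations. However, $m^2$ rounds also suffice to elicit the entire valuation matrix, one entry at a time.

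For integer valuations bounded by $W$, cutting-plane methods do much better, and need to see only $O(m\log(mW))$ entries \cite{blikstad}. Their analysis pays for every bit of precision, so it gives no bound for real valuations. We ask whether a nearly linear number of rounds is possible with no dependence on the valuations.

\subsection{Our contribution}

We answer this question for descending auctions with personalized prices. Each buyer sees her own descending clock for each good. A round ends at the first bid, which discloses one valuation, or when the clocks reach targets set by the auctioneer. Buyers are assumed to respond truthfully. The prices finally charged are the usual anonymous ones. We prove the following.

\begin{enumerate}
\item There is a randomized auction that always returns the exact maximum MCP and a clearing matching (Theorem~\ref{thm:correct}). For every valuation matrix, it takes $O(m\log^6 m)$ rounds in expectation (Theorem~\ref{thm:rounds}). Its computation is strongly polynomial (Theorem~\ref{thm:time}).
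\item An auction that never errs needs $m$ rounds in the worst case, so this bound is optimal up to logarithmic factors. A deterministic auction needs $m(m+1)/2$ rounds (Theorem~\ref{thm:lower}). Hence personalized prices alone cannot beat the quadratic bound of \cite{su}, and randomization is necessary.
\end{enumerate}

The improvement is in rounds and bids. Our polynomial running time has a large degree and does not improve on $O(m^4)$.

The auction follows a central path of the assignment problem. The barrier that defines the path gives each pair a weight, for which it charges a random fee. The squared movement of the weights between any two points of the path is bounded by the drop of a potential, and this potential has range $O(m\log m)$ however many scales the valuations span. So few pairs ever carry substantial weight. The random fees ensure that few pairs ever come close to carrying any weight, and the auction spends $O(\log m)$ rounds on each of those.

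\section{Related Work}\label{sec:related}

Shapley and Shubik \cite{shapley} identified the MCPs with the optimal dual solutions of the assignment problem and showed that they form a lattice. Demange, Gale and Sotomayor \cite{dgs} gave an ascending auction for the minimum MCP, and Mishra and Garg \cite{mishra} gave a descending auction that approximates the maximum. For iteration bounds and extensions to substitutes, see \cite{msy,ms}. Auctions with fixed increments take a number of rounds that grows with the valuations. To our knowledge, the best earlier valuation-independent bound for descending auctions with one bid per round is quadratic, as in \cite{su} and in the Hungarian method \cite{kuhn}. Given the whole matrix, the latter runs in $O(m^3)$ time \cite{ek}. Personalized descending clocks are familiar from procurement \cite{milgrom}.

A second line of work counts queries and communication. Nisan \cite{nisan} studies demand queries for unweighted matching. Paes Leme and Wong \cite{plw} compute Walrasian prices by cutting planes, and Blikstad et al.\ \cite{blikstad} use cutting planes to obtain the nearly linear bound quoted above. There are also methods that solve a linear program from few of its constraints, with bounds independent of the right-hand side. These include Clarkson's sampling \cite{clarkson} and the oracle algorithm of Dadush, V\'egh and Zambelli \cite{dvz}. Their bounds are at least quadratic in the dimension, which gives no saving here.

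Our proofs adapt several known ideas. The barrier is a variant of Vaidya's volumetric barrier \cite{vaidya}, with weights chosen by concave maximization as in Lee and Sidford \cite{ls}. Lemma~\ref{lem:deep} follows Vaidya's analysis of adding a constraint. Shifting a geometric perturbation is the argument of Kalai and Vempala \cite{kv}. Charging the movement of a regularized optimum to the drop of a potential is used for decremental matching in \cite{jjst}. Lemma~\ref{lem:max} is the Rademacher--Menshov chaining argument. Passing to reduced costs in order to skip irrelevant scales goes back to Tardos \cite{tardos} and, for central paths, to Vavasis and Ye \cite{vy}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\paragraph{Matching Market}
There is a set $\cB$ of buyers and a set $\cM$ of goods, with $|\cB|=|\cM|=m\ge2$. Buyer $i$ has valuation $v_{ij}\ge0$ for good $j$, and utility $v_{ij}-P_j$ if she buys it at price $P_j$. A vector $P$ is an \textbf{MCP} if some perfect matching gives every buyer a good of maximum, non-negative utility. Such a \textbf{clearing matching} is efficient, that is, it maximizes the total valuation. There is a componentwise maximum MCP $P^*$ \cite{shapley}.

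\paragraph{A Linear Program for the Maximum MCP}
Add a dummy good $0$ with $v_{i0}=0$ and $P_0=0$. Let $\cE=\cB\times(\cM\cup\{0\})$ be the set of \textbf{pairs}, viewed as the edges of a bipartite graph. Put $n=2m$. For $y=(U,P)\in\R^{\cB}\times\R^{\cM}=\R^n$ and $e=(i,j)$, define $a_e\in\R^n$ by $a_e^\top y=U_i+P_j$. Let $b\in\R^n$ equal $1$ on buyers and $1-1/n$ on goods. For $H\subseteq\cE$, let $\mathrm{LP}(H)$ be the dual pair
\[
\max\Big\{v^\top x:\ x\in\R^H_{\ge0},\ \sum_{e\in H}x_ea_e=b\Big\},
\qquad
\min\big\{b^\top y:\ a_e^\top y\ge v_e\ \text{for } e\in H\big\}.
\]
A solution $x$ of the constraints on the left is a \textbf{flow} on $H$. We call $H$ \textbf{feasible} if it has a flow. The set $\cE$ is feasible.

\begin{lem}\label{lem:lp}
Let $H$ be feasible. The entries of every flow sum to $m$. The support of every extreme flow is a spanning tree on $\cB\cup\cM\cup\{0\}$, and its entries on that tree are at least $1/n$. If $(U,P)$ is an optimal dual solution of $\mathrm{LP}(\cE)$, then $P=P^*$, and the support of every optimal flow contains a clearing matching.
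\end{lem}

\paragraph{Descending Clock Auctions}
Every pair $e\in\cB\times\cM$ has a clock $\pi_e$, initially $+\infty$. A pair is \textbf{revealed} once the auctioneer has been told its valuation. Pairs containing the dummy good are revealed from the start.

\begin{dfn}\label{def:round}
In a \textbf{round}, the auctioneer names a target $\tau_e\in\R\cup\{+\infty\}$ for every unrevealed pair. A parameter $t$ falls from $+\infty$ to $0$, and the clock of $e$ shows $\min(\pi_e,\tau_e+t)$. When a clock is about to fall below the corresponding valuation, that buyer \textbf{bids}. This reveals the pair and ends the round; ties are broken in a fixed order. Otherwise the round ends at $t=0$. The final readings become the new $\pi_e$.
\end{dfn}

Clocks never rise. A round reveals the unrevealed pair maximizing $v_e-\tau_e$ if this maximum is positive, and is silent otherwise. The auctioneer can inspect the revealed pairs herself. So, given targets on any set of pairs, one round finds a pair in that set maximizing $v_e-\tau_e$, or shows that $v_e\le\tau_e$ throughout the set.

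A price reduction in \cite{su} is a query of this kind. Let $U_i$ be the current utility of buyer $i$. Take the pairs joining the skewed set to the buyers not yet interested in it, and give them targets $U_i+P_j$ minus a large common constant. The maximizing pair determines the reduction.

\paragraph{Complexity}
We count rounds, which also bounds the number of bids. Valuations are fixed before the auctioneer makes her random choices. Her computation is \textbf{strongly polynomial} if it uses $m^{O(1)}$ arithmetic operations and comparisons and, on rational input, only numbers of size polynomial in the input size.

\section{Design of the Descending Price Auction}\label{sec:design}

\subsection{Framework of the Auction}

The auctioneer keeps a feasible set $H$ of revealed pairs. She solves $\mathrm{LP}(H)$ and spends one round checking its dual solution against all pairs. If nothing is violated, she has found $P^*$. Otherwise she adds a pair to $H$ and repeats.

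Everything depends on which pair she adds. By Theorem~\ref{thm:lower}, taking the most violated pair leads to quadratically many rounds in the worst case, as does any other deterministic rule. We will define a small random set of \emph{critical} pairs and show that a new critical pair can always be found in $O(\log m)$ rounds.

\paragraph{Random Fees:}
Set
\[
K=\lceil\log_2|\cE|\rceil,\qquad \delta=\frac1{2K},\qquad \gamma=\frac{\delta}{6n},\qquad C=6n^3 .
\]
Independently for each $e\in\cE$, draw $k_e\in\{0,\dots,K\}$ with $\Pr[k_e=k]=2^{-k-1}$ for $k<K$ and $\Pr[k_e=K]=2^{-K}$. The \textbf{fee} of $e$ is $g_e=2-k_e/K$. Fees are internal to the auctioneer, and nobody pays them. Every lemma below holds for all $g\in[1,2]^{\cE}$, except that statements about computation refer to fees of the form just described.

\subsection{Choice of Targets and the Barrier Function}

Let $H$ be feasible. For $s\in\R^H_{>0}$ and $w\in\R^H_{\ge0}$, define
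\[
L(s,w)=\sum_{e\in H}\frac{w_e}{s_e^2}\,a_ea_e^\top,
\qquad
f(s,w)=\log\det L(s,w)-g^\top w-\tfrac12\|w\|_2^2 ,
\]
with $f=-\infty$ when $L=L(s,w)$ is singular. When $L$ is nonsingular, put
\[
\nu_e=\sqrt{a_e^\top L^{-1}a_e}\quad(e\in\cE),
\qquad
\ell_e=\frac{\nu_e^2}{s_e^2},\quad \sigma_e=w_e\ell_e,\quad x_e=\frac{2\sigma_e}{s_e}\quad(e\in H).
\]
Given costs $c\in\R^H$, the \textbf{slacks} of $d\in\R^n$ are $s_e=a_e^\top d+c_e$. Where all slacks are positive, let
\[
\Phi(d)=b^\top d+\max_{w\ge0}f(s,w).
\]

\begin{dfn}
A \textbf{center} of $(H,c)$ is a point $(d,w)$ with positive slacks and nonsingular $L$ such that
\begin{equation}\label{eq:kkt}
w_e=\max(0,\ell_e-g_e)\ \text{ for all } e\in H,\qquad\text{and}\qquad x \text{ is a flow}.
\end{equation}
\end{dfn}

\begin{lem}\label{lem:center}
The center exists and is unique. At the center, $w$ maximizes $f(s,\cdot)$, and
\[
w_e\le\sigma_e\le1,\qquad \ell_e\le3,\qquad \textstyle\sum_e\sigma_e=n,\qquad x^\top s=2n .
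\]
If $d'$ has positive slacks $s'$ and $r=\sqrt{(d'-d)^\top L(d'-d)}$, then $|s'_e/s_e-1|\le2r$ for all $e\in H$, and
\begin{equation}\label{eq:growth}
\Phi(d')\ \ge\ b^\top d'+f(s',w)\ \ge\ \Phi(d)+\frac{r^2}{1+2r}.
\end{equation}
\end{lem}

The center tells us how attractive a pair must be in order to receive weight.

\begin{dfn}
The \textbf{threshold} of $e\in\cE$ is $\theta_e(H,c)=\nu_e/\sqrt{g_e}-a_e^\top d$, evaluated at the center of $(H,c)$. The costs $c$ are \textbf{reduced} if $c\ge0$ and $c$ vanishes on the support of some extreme flow on $H$.
\end{dfn}

\begin{lem}\label{lem:threshold}
The following hold at the center of $(H,c)$.
\begin{enumerate}
\item[(a)] $s_e\ge1/(3m)$ for $e\in H$, and $\nu_e\ge1/n$ for $e\in\cE$.
\item[(b)] Let $e\in H$. Then $w_e>0$ if and only if $c_e<\theta_e$. If $c_e\le\theta_e+\gamma$, then $\ell_e\ge g_e-\delta$.
\item[(c)] Deleting pairs of weight zero from $H$, or adding pairs with costs $c_e\ge\theta_e$, changes neither $d$, nor the positive weights, nor the thresholds.
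\item[(d)] If $c$ is reduced, then $\|d\|_\infty\le2n^3$, and $\nu_e\le4n^3$ and $|\theta_e|\le C$ for all $e\in\cE$. Replacing each $c_e$ by $\min(c_e,C)$ then leaves the thresholds unchanged.
\end{enumerate}
\end{lem}

Thresholds need not be rational, so the auction works with approximations.

\begin{lem}\label{lem:compute}
There is $\epsilon\le\gamma/4$, depending only on $m$ and with $1/\epsilon$ an integer bounded by $m^{O(1)}$, such that the following hold for every feasible $H$ and all reduced $c,c'$.
\begin{enumerate}
\item[(a)] If $|\min(c_e,C)-\min(c'_e,C)|\le\epsilon$ on $H$, then $|\theta_e(H,c)-\theta_e(H,c')|\le\gamma/4$ on $\cE$.
\item[(b)] Rationals $\tilde\theta_e(H,c)$ with $\theta_e\le\tilde\theta_e\le\theta_e+\gamma/2$, for all $e\in\cE$, can be computed in strongly polynomial time.
\end{enumerate}
\end{lem}

\paragraph{Price Reduction:}
Let $y$ be an optimal dual solution of $\mathrm{LP}(H)$, and put $\bar c_e=a_e^\top y-v_e$ for $e\in\cE$. The auctioneer knows $\bar c$ on $H$, where it is reduced by complementary slackness. For $\beta>0$, the \textbf{test at $\beta$} is one round with targets
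\[
\tau_e=a_e^\top y-\tilde\theta_e(H,\beta\bar c)/\beta\qquad(e\notin H).
\]
The test \textbf{fails} if it finds a pair $e\notin H$ with $v_e>\tau_e$, which is equivalent to $\beta\bar c_e<\tilde\theta_e(H,\beta\bar c)$. Such a pair is a \textbf{witness}. Otherwise the test \textbf{passes}.

Suppose that $\Delta=\max_{e\in\cE}(-\bar c_e)$ is positive. We only test values in the grid
\[
\Gamma=\Big\{\frac{k\epsilon}{\kappa}:\ k=0,1,\dots,\frac{2C}{\epsilon},\quad \kappa\in\{\Delta\}\cup\{\bar c_e: e\in H,\ \bar c_e>0\}\Big\}\ \cap\ \Big[0,\frac{2C}{\Delta}\Big],
\]
which has $m^{O(1)}$ points. We declare that $0$ passes. The last point $2C/\Delta$ fails: a pair with $\bar c_e=-\Delta$ lies outside $H$, and it is a witness by Lemma~\ref{lem:threshold}(d). A binary search that keeps one passing point and one larger failing point therefore ends at two consecutive points of $\Gamma$. This does not require the outcomes to be monotone in $\beta$.

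\begin{algorithm}[h]
\caption{Barrier-Guided Descending Price Auction}\label{alg}
\begin{algorithmic}[1]
\Require $m$ buyers who respond truthfully to the clocks.
\Ensure The maximum MCP and a clearing matching.
\State Draw the fees. Let $H=H_0=\{e\in\cE:\tilde\theta_e(\cE,0)>0\}$.
\State Reveal the pairs of $H_0$, one per round (target $-1$ for that pair, $+\infty$ for the others).
\Loop
\State Compute an optimal flow and an optimal dual solution $y=(U,P)$ of $\mathrm{LP}(H)$.
\State Run a round with targets $\tau_e=a_e^\top y$.
\If{$v_e\le\tau_e$ for all $e\in\cE$}
\State \Return $P$ and a perfect matching of $\cB$ with $\cM$ in the support of the flow.
\EndIf
\State Form $\Gamma$, using the largest violation $\Delta$ just found.
\State By binary search, find consecutive $\beta<\beta'$ in $\Gamma$ such that $\beta$ passes and $\beta'$ fails.
\State Add a witness for $\beta'$ to $H$.
\EndLoop
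\end{algorithmic}
\end{algorithm}

\section{Price Attained, Convergence Rate, and Complexity}\label{sec:analysis}

We first prove correctness, then bound the rounds and the computation. We end with the lower bounds. The longer proofs are in the appendix.

\subsection{Attaining the Maximum Market-Clearing Price}

\begin{thm}\label{thm:correct}
For all non-negative valuations and all outcomes of the fees, Algorithm~\ref{alg} stops after at most $|\cE|$ iterations and returns the maximum MCP with a clearing matching.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:threshold}(b), $H_0$ contains every pair of positive weight at the center of $(\cE,0)$. These pairs support the flow $x$, so $H_0$ is feasible. Every iteration but the last adds a new pair to $H$. In the last one, $y$ is optimal for $\mathrm{LP}(H)$ and dual feasible for $\mathrm{LP}(\cE)$. Hence $y$ and the flow are optimal for $\mathrm{LP}(\cE)$, and Lemma~\ref{lem:lp} applies.
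\end{proof}

\subsection{The Number of Rounds Is Nearly Linear in the Number of Goods}

For $\beta\ge0$, let $s(\beta)$, $w(\beta)$, $\ell(\beta)$ and $x(\beta)$ refer to the center of $(\cE,-\beta v)$. We call this family the \textbf{central path}. It depends only on the valuations and the fees. Adding $(a_e^\top y)_e$ to the costs merely translates $d$, so the center of $(\cE,\beta\bar c)$ has the same $s$, $w$, $\ell$ and $x$.

\begin{dfn}
A pair $e$ is \textbf{critical} if $\ell_e(\beta)\ge g_e-\delta$ for some $\beta\ge0$.
\end{dfn}

\begin{lem}\label{lem:critical}
Every pair that Algorithm~\ref{alg} puts in $H$ is critical.
\end{lem}

To count critical pairs, we use the potential $\Psi(\beta)=f(s(\beta),w(\beta))$. Its range does not depend on the valuations.

\begin{lem}\label{lem:potential}
For $0\le\beta<\beta'$,
\[
\tfrac12\|w(\beta)-w(\beta')\|_2^2\le\Psi(\beta)-\Psi(\beta').
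\]
Moreover, $-2n\log(2n^2)-3n\le\Psi(\beta)\le2n$ for all $\beta\ge0$.
\end{lem}

At each point of the path, the squared weights sum to at most $n$. Because Lemma~\ref{lem:potential} applies to any two points, nearly the same bound holds when each pair is taken at its own best moment.

\begin{lem}\label{lem:max}
$\sum_{e\in\cE}\sup_{\beta\ge0}w_e(\beta)^2=O(m\log^3m)$.
\end{lem}

This leaves open the possibility of many critical pairs with tiny weights. The next lemma shows that such a pair would have had substantial weight had its fee been one step lower.

\begin{lem}\label{lem:deep}
Suppose that $\ell_e(\beta)\ge g_e-\delta$ and $g_e-2\delta\ge1$. Lower $g_e$ by $2\delta$ and keep the other fees. Then the weight of $e$ at $\beta$ on the new central path is at least $\delta/2000$.
\end{lem}

\begin{thm}\label{thm:rounds}
For every matrix of non-negative real valuations, Algorithm~\ref{alg} uses $O(m\log^6m)$ rounds in expectation.
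\end{thm}

\begin{proof}
Call $e$ \emph{heavy} if $\sup_\beta w_e(\beta)\ge\delta/2000$. By Lemma~\ref{lem:max}, there are $O(m\log^5m)$ heavy pairs for every choice of fees.

Fix $e$, the fees of the other pairs, and $k<K$. If $e$ is critical when $k_e=k$, then it is heavy when $k_e=k+1$, by Lemma~\ref{lem:deep}. Since $\Pr[k_e=k]\le2\Pr[k_e=k+1]$, we obtain
\[
\Pr[e\text{ is critical}]\le2^{-K}+2\Pr[e\text{ is heavy}].
\]
Summing over $e$, the expected number of critical pairs is $O(m\log^5m)$.

Each pair of $H_0$ costs at most one round. Each pair added later costs $O(\log|\Gamma|)=O(\log m)$ rounds, and the last iteration costs one. All these pairs are critical by Lemma~\ref{lem:critical}.
\end{proof}

\subsection{Complexity of the Algorithm}

\begin{thm}\label{thm:time}
For every outcome of the fees, the computation in Algorithm~\ref{alg} is strongly polynomial.
\end{thm}

\begin{proof}
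There are at most $|\cE|$ iterations. Each solves a transportation problem, which takes strongly polynomial time \cite{tardos}. It then sorts $m^{O(1)}$ grid points and applies Lemma~\ref{lem:compute}(b) $O(\log m)$ times. By Lemma~\ref{lem:lp} and complementary slackness, the entries of $y$ are signed sums of at most $n$ valuations. The grid and the targets are computed afresh from $y$, the valuations and the fees, so the sizes of numbers do not accumulate over the iterations.
\end{proof}

\subsection{Randomization Is Necessary}

An auction \textbf{never errs} if, for every outcome of its random choices, it stops and returns $P^*$ on every non-negative valuation matrix.

\begin{lem}\label{lem:certificate}
When an auction that never errs stops on strictly positive valuations, the revealed pairs contain an efficient perfect matching.
\end{lem}

\begin{thm}\label{thm:lower}
Consider auctions made of rounds as in Definition~\ref{def:round} that never err, with no limit on computation. Every such auction takes at least $m$ rounds on strictly positive valuations. Every deterministic one takes at least $m(m+1)/2$ rounds on some valuation matrix.
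\end{thm}

The hard matrices involve differences at many scales, so the theorem is consistent with the cutting-plane bound for small integers.

\section{Conclusions and Future Work}

With personalized descending clocks and one bid per round, finding the maximum MCP for real valuations takes $\Theta(m^2)$ rounds deterministically. With randomization it takes between $m$ and $O(m\log^6m)$ expected rounds. Three questions remain. The first is whether a randomized descending auction with anonymous prices can use $o(m^2)$ bids. The second is whether a simple combinatorial rule can replace the barrier, which might reduce both the logarithmic factors and the running time. The third concerns strategic buyers: charging the maximum MCP is not incentive compatible, and we have analyzed only truthful responses.

\appendix
\section{Appendix-Proofs}

The vectors $a_e$ are the columns of the incidence matrix of a bipartite graph, with the row of the dummy good deleted. This matrix is totally unimodular. For a spanning tree $T$, the $n$ vectors $a_e$ with $e\in T$ have determinant $\pm1$. Following paths in $T$ expresses every $a_e$ and every unit vector as a signed sum of at most $n$ of them.

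\subsection{Proof of Lemma~\ref{lem:lp}}

Summing the buyers' equations gives $\sum_ex_e=m$. The support of an extreme flow is a forest, and its entries are multiples of $1/n$ by total unimodularity. A component without the dummy good, with $p$ buyers and $q$ goods, would satisfy $p=q(1-1/n)$. Since $q<n$, this forces $p=q=0$. So the forest is a spanning tree.

Let $x$ and $y=(U,P)$ be optimal for $\mathrm{LP}(\cE)$. Any $q\ge1$ goods of $\cM$ carry $q-q/n>q-1$ units of flow, so they have at least $q$ neighbors in the support of $x$. By Hall's theorem, the support contains a perfect matching of $\cB$ with $\cM$. Dual feasibility gives $U_i\ge0$ and $U_i\ge v_{ij}-P_j$, and the latter is an equality on the support. So any such matching clears at $P$.

Let $P'$ be any MCP, with utilities $U'$. Then $(U',P')$ is dual feasible, and its objective value is the maximum total valuation minus $\frac1n\sum_jP'_j$. Hence $P$ maximizes the sum of prices among MCPs, and $P=P^*$. \qed

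\subsection{Proof of Lemma~\ref{lem:center}}

Fix $w$ with $L$ nonsingular. By the Cauchy--Binet formula, $\log\det L(s,w)$ is the logarithm of a sum of exponentials of affine functions of $(\log s_e)_e$. It is therefore convex in these variables, and its gradient in them is $-2\sigma$. For all $s,s'>0$, with $\sigma$ and $x$ evaluated at $(s,w)$, this gives
\begin{equation}\label{eq:convex}
f(s',w)-f(s,w)\ \ge\ -2\sum_e\sigma_e\log\frac{s'_e}{s_e}\ \ge\ -x^\top(s'-s).
\end{equation}
So $f$ is convex in $s$, with gradient $-x$, and $\Phi$ is convex. In $w$, the function $f$ is $1$-strongly concave, with partial derivatives $\ell_e-g_e-w_e$. It has a unique maximizer $w$, characterized by the first condition in \eqref{eq:kkt}, and
\begin{equation}\label{eq:concave}
f(s,w')\le f(s,w)-\tfrac12\|w'-w\|_2^2\qquad\text{for all } w'\ge0.
\end{equation}

\emph{Existence.} For a spanning tree $T\subseteq H$,
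\begin{equation}\label{eq:tree}
f(s,\one_T)\ge-2\sum_{e\in T}\log s_e-3n .
\end{equation}
Take an extreme flow $x^0$, with support $T^0$. Since $b^\top d=(x^0)^\top(s-c)$,
\[
\Phi(d)\ge\sum_{e\in T^0}\Big(\frac{s_e}{n}-2\log s_e\Big)-(x^0)^\top c-3n .
\]
On a sublevel set of $\Phi$, the slacks on $T^0$ are therefore bounded. Hence so are $d$ and all other slacks. Every pair of $H$ lies in a spanning tree of $H$, so \eqref{eq:tree} also bounds all slacks away from zero. The domain is nonempty, as it contains large multiples of $\one$. Thus $\Phi$ attains its minimum. The inner maximizer is unique, so Danskin's theorem gives $\nabla\Phi=b-\sum_ex_ea_e$. At the minimum, $x$ is therefore a flow.

\emph{Bounds.} We have $\sum_e\sigma_e=\operatorname{tr}(L^{-1}L)=n$, so $x^\top s=2n$. Also $\sigma_e\le1$, because $w_ea_ea_e^\top/s_e^2\preceq L$. If $w_e>0$, then $\ell_e=g_e+w_e\ge1$, so $w_e\le\sigma_e$ and $\ell_e\le3$. If $w_e=0$, then $\ell_e\le g_e\le2$.

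\emph{Growth.} Let $(d,w)$ be any center and put $\rho_e=s'_e/s_e-1=a_e^\top(d'-d)/s_e$. By Cauchy--Schwarz, $|\rho_e|\le\sqrt{\ell_e}\,r\le2r$. Since $x$ is a flow, $b^\top(d'-d)=2\sum_e\sigma_e\rho_e$. By \eqref{eq:convex},
\[
b^\top d'+f(s',w)-\Phi(d)\ \ge\ 2\sum_e\sigma_e\big(\rho_e-\log(1+\rho_e)\big)\ \ge\ \sum_e\frac{\sigma_e\rho_e^2}{1+|\rho_e|}\ \ge\ \frac{r^2}{1+2r}.
\]
The last step uses $\sigma_e\ge w_e$ and $\sum_ew_e\rho_e^2=r^2$. This proves \eqref{eq:growth}. It also shows that $d$ is the unique minimizer of $\Phi$, so the center is unique. \qed

\subsection{Proof of Lemma~\ref{lem:threshold}}

(a) Let $s_{\min}$ be the least slack. Since $1\le\|a_e\|_2^2\le2$,
\[
\operatorname{tr}L\le\sum_e\frac{2\sigma_e}{s_e^2}=\sum_e\frac{x_e}{s_e}\le\frac m{s_{\min}},
\qquad\text{so}\qquad \nu_e^2\ge\frac{s_{\min}}m\quad(e\in\cE).
\]
For the pair of least slack this gives $3\ge\ell_e\ge1/(ms_{\min})$. Hence $s_{\min}\ge1/(3m)$ and $\nu_e\ge1/(\sqrt3m)\ge1/n$.

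(b) The inequality $c_e<\theta_e$ says that $s_e<\nu_e/\sqrt{g_e}$, that is, $\ell_e>g_e$. If $c_e\le\theta_e+\gamma$, then
\[
\ell_e\ge g_e\big(1+\gamma\sqrt{g_e}/\nu_e\big)^{-2}\ge g_e-2g_e^{3/2}\gamma n\ge g_e-\delta .
\]

(c) Pairs of weight zero contribute nothing to $L$ or to the flow. An added pair has $s_e\ge\nu_e/\sqrt{g_e}>0$, so $\ell_e\le g_e$ and we may give it weight zero. In both cases \eqref{eq:kkt} still holds, and the claim follows from uniqueness.

(d) Let $c\ge0$ vanish on the support $T$ of an extreme flow $x^0$. Then
\[
(x^0)^\top s=b^\top d=x^\top s-x^\top c\le2n .
\]
For $e\in T$ we obtain $0<a_e^\top d=s_e\le2n^2$ and $\nu_e\le\sqrt3s_e\le4n^2$. Taking signed sums along $T$ gives $\|d\|_\infty\le2n^3$, and $|a_e^\top d|\le2n^3$ and $\nu_e\le4n^3$ for all $e\in\cE$. Hence $|\theta_e|\le C$.

The truncated costs are reduced too. At their center, a pair of cost $C$ has weight zero by (b). By (c), we may delete it and add it back with its original cost. \qed

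\subsection{Proof of Lemma~\ref{lem:compute}}

By Lemma~\ref{lem:threshold}(d), we may assume that $c,c'\in[0,C]^H$. We use one fact repeatedly. If two slack vectors agree coordinatewise up to factors $\exp(\pm\zeta)$, then for every $w$ the matrices $L$ agree up to factors $\exp(\pm2\zeta)$ in the semidefinite order. The finite values of $f$ then differ by at most $2n\zeta$.

\emph{Stability.} Let $\|c-c'\|_\infty\le\epsilon$. Let $(d,w)$ be the center for $c$, with slacks $s$, and let $\Phi'$ be the objective for $c'$. Let $(d',w')$ be any point whose slacks $s'$ under $c'$ are at least $1/(4m)$, and which satisfies
\begin{equation}\label{eq:approx}
\Phi'(d')\le\min\Phi'+\epsilon,\qquad f(s',w')\ge\max f(s',\cdot)-\epsilon .
\end{equation}
At both $d$ and $d'$, exchanging $c$ and $c'$ changes the slacks by factors $1\pm O(m\epsilon)$. Therefore
\[
\Phi(d')\le\Phi'(d')+O(m^2\epsilon)\le\Phi'(d)+O(m^2\epsilon)\le\Phi(d)+O(m^2\epsilon).
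\]
By \eqref{eq:growth}, $r=O(m\sqrt\epsilon)$. So $|a_e^\top(d'-d)|\le\nu_er=O(m^4\sqrt\epsilon)$ on $\cE$, and $s'$ and $s$ agree up to factors $1\pm O(m\sqrt\epsilon)$. It follows that $f(s,w')\ge f(s,w)-O(m^2\sqrt\epsilon)$. By \eqref{eq:concave}, $\|w'-w\|_2=O(m\epsilon^{1/4})$, and hence $\|w'-w\|_1=O(m^2\epsilon^{1/4})$.

Since $a_ea_e^\top/s_e^2\preceq3L(s,w)$ for $e\in H$, the matrices $L(s',w')$ and $L(s,w)$ agree up to factors $1\pm O(m^2\epsilon^{1/4})$. As $\nu_e=O(m^3)$, the threshold formula evaluated at $(d',s',w')$ differs from $\theta_e(H,c)$ by $O(m^5\epsilon^{1/4})$. We have $\gamma=\Omega(m^{-2})$. Taking $1/\epsilon$ to be a large constant multiple of $m^{28}$ makes the difference at most $\gamma/8$.

The center for $c'$ is an admissible choice of $(d',w')$, which proves (a).

\emph{Computation.} Using comparisons, round $c$ down to a vector $c'$ of multiples of $\epsilon$. It is reduced, and its entries have $O(\log m)$ bits. We apply the ellipsoid method \cite{gls} in the following form. Suppose that a Lipschitz convex function on an explicit rational polytope can be evaluated to any precision in polynomial time. Then it can be minimized to within $\eta$ in time polynomial in the size of the description, in $\log(1/\eta)$, and in the logarithms of the Lipschitz constant, the outer radius and the reciprocal of the inner radius.

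Apply this to $\Phi'$ on the polytope where $\|d\|_\infty\le3n^3$ and all slacks under $c'$ are at least $1/(4m)$. By Lemma~\ref{lem:threshold}(a),(d), this polytope contains a ball of radius $1/(24m)$ around the minimizer. On it, $\Phi'$ is $m^{O(1)}$-Lipschitz by the fact above. To evaluate $\Phi'$, apply the method again to $-f(s',\cdot)$ on $[\eta,1]^H$, where the partial derivatives are at most $1/\eta+3$ in absolute value. Restricting to this box loses at most $3|\cE|\eta$, because raising weights does not decrease the determinant.

We thus obtain rational $(d',w')$ satisfying \eqref{eq:approx} in $m^{O(1)}$ bit operations. Evaluate the threshold formula there to within $\gamma/8$, and add $\gamma/4$. The result lies in $[\theta_e,\theta_e+\gamma/2]$. \qed

\subsection{Proof of Lemma~\ref{lem:critical}}

A pair of $H_0$ has $0<\theta_e(\cE,0)+\gamma$. It is critical by Lemma~\ref{lem:threshold}(b), with $\beta=0$.

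Now consider an iteration that ends with $\beta<\beta'$ and witness $e$. We first claim that
\begin{equation}\label{eq:pass}
\beta\bar c_h\ge\theta_h(H,\beta\bar c)\qquad\text{for all } h\notin H.
\end{equation}
If $\beta>0$, this holds because the test passed and $\tilde\theta\ge\theta$. If $\beta=0$, note that every $h\notin H_0$ has $\theta_h(\cE,0)\le0$, and so has weight zero at the center of $(\cE,0)$. Lemma~\ref{lem:threshold}(c) then gives $\theta_h(H,0)=\theta_h(\cE,0)\le0$. By \eqref{eq:pass} and Lemma~\ref{lem:threshold}(c), we have $\theta(H,\beta\bar c)=\theta(\cE,\beta\bar c)$.

Next, $\beta$ and $\beta'$ are consecutive in $\Gamma$. So $(\beta'-\beta)\Delta\le\epsilon$, and every $h\in H$ satisfies $\beta\bar c_h\ge C$ or $(\beta'-\beta)\bar c_h\le\epsilon$. Hence Lemma~\ref{lem:compute}(a) applies to $\beta\bar c$ and $\beta'\bar c$. Since $\bar c_e\ge-\Delta$,
\[
\beta\bar c_e\ \le\ \beta'\bar c_e+\epsilon\ <\ \theta_e(H,\beta'\bar c)+\tfrac{3}{4}\gamma\ \le\ \theta_e(H,\beta\bar c)+\gamma\ =\ \theta_e(\cE,\beta\bar c)+\gamma .
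\]
Lemma~\ref{lem:threshold}(b) gives $\ell_e(\beta)\ge g_e-\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Write $s,w,x,\Psi$ for the quantities at $\beta$, and use primes for those at $\beta'$. Let $D=v^\top(x'-x)$. Both $x$ and $x'$ are flows, and $s_e=a_e^\top d-\beta v_e$, so $(x-x')^\top s=\beta D$. Also $x'^\top s'=2n=x^\top s$. By \eqref{eq:concave} and then \eqref{eq:convex},
\[
\Psi-\tfrac12\|w-w'\|_2^2\ \ge\ f(s,w')\ \ge\ \Psi'-x'^\top(s-s')\ =\ \Psi'+\beta D .
\]
Exchanging the two points gives $\Psi'-\tfrac12\|w-w'\|_2^2\ge\Psi-\beta'D$. Adding the two inequalities yields $(\beta'-\beta)D\ge0$. So $D\ge0$, and the displayed inequality proves the first claim.

The trace of $L(\one,w)$ is at most $2\sum_ew_e\le2n$, so $f(\one,w)\le n\log2$. By \eqref{eq:convex},
\[
\Psi\le f(\one,w)+x^\top(\one-s)\le n\log2+m\le2n .
\]
For the lower bound, let $x^*$ be an optimal extreme flow of $\mathrm{LP}(\cE)$, with support $T$. Then
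\[
(x^*)^\top s=x^\top s+\beta v^\top(x-x^*)\le2n .
\]
Hence $s_e\le2n^2$ on $T$, and \eqref{eq:tree} gives $\Psi\ge f(s,\one_T)\ge-2n\log(2n^2)-3n$. \qed

\subsection{Proof of Lemma~\ref{lem:max}}

By Lemma~\ref{lem:potential}, $\Psi$ takes values in an interval of length $R=O(m\log m)$, and
\[
\|w(\beta)-w(\beta')\|_2^2\le2|\Psi(\beta)-\Psi(\beta')|\qquad\text{for all }\beta,\beta'\ge0 .
\]
For $k=0,\dots,K$, partition the interval into $2^k$ cells of equal length, each partition refining the previous one. For every cell that $\Psi$ visits, fix one parameter at which it does so. Given $\beta$, let $\beta_k$ be the parameter fixed for the level-$k$ cell containing $\Psi(\beta)$. Then
\[
w(\beta)=w(\beta_0)+\sum_{k=1}^K\big(w(\beta_k)-w(\beta_{k-1})\big)+\big(w(\beta)-w(\beta_K)\big).
\]
For each term, take the coordinatewise supremum of its absolute value over $\beta$. We bound the squared norms of these suprema.
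\begin{itemize}
\item The first term does not depend on $\beta$, and its squared norm is at most $n$.
\item The $k$th difference is determined by the level-$k$ cell. So it takes at most $2^k$ values, each of squared norm at most $2R/2^{k-1}$. Its supremum has squared norm at most $4R$.
\item Each coordinate of the last term has square at most $2R/2^K$. Since $2^K\ge|\cE|$, its supremum has squared norm at most $2R$.
\end{itemize}
By the triangle inequality, $\sum_e\sup_\beta w_e(\beta)^2\le\big(\sqrt n+2(K+1)\sqrt R\big)^2=O(m\log^3m)$. \qed

\subsection{Proof of Lemma~\ref{lem:deep}}

Let $(d,w)$ be the center of $(\cE,-\beta v)$ for the original fees, with slacks $s$ and value $V=\Phi(d)$. Let $d',w',s',V',f'$ be the corresponding objects after $g_e$ is lowered. Applying \eqref{eq:growth} at the new center, with the point $d$, gives
\begin{equation}\label{eq:upper}
V'\le b^\top d+f'(s,w')=b^\top d+f(s,w')+2\delta w'_e\le V+2\delta w'_e .
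\end{equation}

For a lower bound on $V'$, let $t=\delta/500$ and $\tilde\ell=a_e^\top L(s',w)^{-1}a_e/(s'_e)^2$. By the matrix determinant lemma,
\begin{align*}
V'&\ge b^\top d'+f'(s',w+t\one_{\{e\}})\\
&\ge b^\top d'+f(s',w)+\log(1+t\tilde\ell)-t(g_e-2\delta+w_e)-t^2/2 .
\end{align*}
By \eqref{eq:kkt} and the hypothesis, $g_e+w_e=\max(g_e,\ell_e)\le\ell_e+\delta$. Define $r$ as in Lemma~\ref{lem:center}, at the original center. Then \eqref{eq:growth} gives
\[
V'-V\ge\frac{r^2}{1+2r}+\log(1+t\tilde\ell)-t\ell_e+t\delta-\frac{t^2}2 .
\]

If $r>1/4$, the first term is at least $1/24$, which exceeds $3t+t^2/2$. So $V'-V\ge t\delta$.

If $r\le1/4$, all ratios $s'_h/s_h$ lie in $[1-2r,1+2r]$. Hence $\tilde\ell\ge q$, where
\[
q=\ell_e\Big(\frac{1-2r}{1+2r}\Big)^2\quad\text{satisfies}\quad \ell_e-24r\le q\le3 .
\]
Using $\log(1+tq)\ge tq-t^2q^2/2$ and minimizing over $r$,
\[
V'-V\ge\tfrac23r^2-24tr+t\delta-5t^2\ge t\delta-221t^2 .
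\]

In both cases $V'-V\ge\delta^2/1000$. By \eqref{eq:upper}, $w'_e\ge\delta/2000$. \qed

\subsection{Proof of Lemma~\ref{lem:certificate}}

Fix the random choices, and let the auction return $P$ on $v>0$. At the maximum MCP some buyer has utility zero, since otherwise all prices could be raised together. Her valuations are positive, so $P>0$.

Lowering valuations of pairs that are never revealed does not change any round. Let $v'$ be $v$ with all unrevealed valuations set to zero. Then $P$ is also the maximum MCP of $v'$. A clearing matching $\mu$ for $v'$ uses only revealed pairs, because the others give negative utility.

Suppose that, under $v$, some buyer $i$ strictly prefers a good $j$ to $\mu(i)$ at prices $P$. The pair $(i,j)$ must be unrevealed. Let $v''$ be $v'$ with this one valuation restored. Again $P$ is the maximum MCP of $v''$. Under $v''$, buyer $i$ has positive utility and $j$ is her only best good. So a clearing matching gives her $j$, and it still clears when $P_j$ is raised slightly. This contradicts maximality. Hence $\mu$ clears under $v$, and it is efficient. \qed

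\subsection{Proof of Theorem~\ref{thm:lower}}

The first claim follows from Lemma~\ref{lem:certificate}. For the second, suppose that a deterministic auction always stops in fewer than $m(m+1)/2$ rounds. In this proof, all pairs lie in $\cB\times\cM$.

We answer the rounds adaptively. For $y\in\R^n$, let $v^y$ have the announced valuations on revealed pairs, and the valuation $a_e^\top y$ on each unrevealed pair $e$. We maintain a nonempty open set $Y\subseteq(1,2)^n$ such that, for every $y\in Y$,
\begin{enumerate}
\item[(i)] $v^y$ produces the answers given so far, and
\item[(ii)] $0<v_e<a_e^\top y$ for every revealed pair $e$.
\end{enumerate}
Initially $Y=(1,2)^n$.

Consider a round with targets $\tau$. Take the zero function and the functions $y\mapsto a_e^\top y-\tau_e$ for unrevealed $e$ with finite targets. These affine functions are pairwise distinct, so they take distinct values at some $y^0\in Y$.
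\begin{itemize}
\item If zero is the largest value, answer with silence. Shrink $Y$ to a neighborhood of $y^0$ on which zero remains largest.
\item Otherwise, let $e$ give the largest value. Reveal $e$ with a valuation $v_e>0$ slightly below $a_e^\top y^0$, so that $v_e-\tau_e$ still exceeds all the other values. Shrink $Y$ to a neighborhood of $y^0$ on which these strict inequalities persist.
\end{itemize}
In the second case we have only lowered the valuation of a previously unrevealed pair, so the earlier answers remain valid. Thus (i) and (ii) are preserved.

When the auction stops, fix $y\in Y$. By Lemma~\ref{lem:certificate}, the revealed pairs contain a perfect matching $\mu$ that is efficient for $v^y$. Let $i\ne i'$ be buyers. If both $(i,\mu(i'))$ and $(i',\mu(i))$ were unrevealed, their valuations would sum to
\[
a_{(i,\mu(i))}^\top y+a_{(i',\mu(i'))}^\top y\ >\ v_{i\mu(i)}+v_{i'\mu(i')},
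\]
by (ii). Exchanging the two goods would then improve $\mu$. So one of these two pairs is revealed. In total, at least $m+\binom m2=m(m+1)/2$ pairs are revealed. Each round reveals at most one, which is a contradiction. \qed

\end{document}
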